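# Sharp Subset Sizes and Smoothness Thresholds for Inference on the Optimal Treatment Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal bag of little bootstraps (cBLB) divides $n$ observations into subsets of size $b$, computes a confidence interval in each, and averages the endpoints. For the optimal value of a treatment regime, its justification has so far been heuristic. We determine how large the subsets must be. We consider a randomized study with $d\ge2$ covariates, a covariate density of smoothness $\gamma\ge0$, and a conditional treatment effect of smoothness $\beta>1$ that crosses zero with nonzero slope. The critical subset size is $n^\kappa$, where

$$
\kappa=\max\left\{\frac{d+1}{4\beta},\ \frac{2\beta+d}{2\beta(\beta+1)},\ \frac{2\beta+d}{2\beta(\gamma+2)}\right\}.
$$

Above this exponent, cBLB with new per-unit contributions gives root-$n$ intervals with uniformly correct asymptotic coverage. Below it, no choice of subset-level algorithm does, even when the covariate density is known. Taking a single subset also settles the full-sample problem, apart from the case of equality. Root-$n$ inference on the optimal value is possible when $\beta>\max\{(d+1)/4,\sqrt{d/2},d/(2\gamma+2)\}$ and impossible when the inequality is reversed. The usual sufficient condition is $\beta>d/2$.

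## 1 Introduction

Policy learning methods, such as outcome-weighted learning and its augmented version (AOL) [1, 2], estimate a rule that assigns treatment from covariates. The mean outcome under the best rule, called the optimal value, measures what personalization can achieve. Confidence intervals for it are needed to judge whether an individualized rule improves on a simpler policy.

In large datasets, a convenient source of intervals is the bag of little bootstraps [3] and its causal version, cBLB [4]. Kosko, Bargagli-Stoffi, Wang and Santacatterina [5] apply cBLB to kernel estimators. They fit once per subset, freeze the resulting per-unit contributions, and resample only those contributions. Their coverage theorem assumes that the errors in the contributions, averaged over all subsets, are $o_p(n^{-1/2})$. For the optimal value they leave this assumption unverified and describe the justification as heuristic.

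The difficulty is that averaging reduces variance and leaves bias unchanged. A statistic computed from $b$ observations must have a bias that is small relative to the standard error of all $n$ observations. For smooth functionals, higher-order corrections reduce the bias. The optimal value involves the positive part of the treatment effect, which is not differentiable at zero, so it is unclear how much of its bias can be removed.

### 1.1 Contribution

We answer this question over all subset-level algorithms. Theorem 1 constructs contributions for which cBLB is valid whenever $b\ge n^{\kappa+\varepsilon}$. The resampling step of [5] is unchanged. Theorem 2 shows that no average of subset-level statistics attains the root-$n$ rate when $b\le n^{\kappa-\varepsilon}$. It places no computational or moment restriction on those statistics.

Three consequences follow.

1. With $b=n$, we obtain the smoothness threshold for root-$n$ inference on the optimal value. For $d\ge6$ and a Lipschitz covariate density it is $(d+1)/4$, about half of what the standard theory requires.
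2. Smoothness of the covariate density matters even when the density is known. If the density is only bounded, subsets smaller than $\sqrt n$ never suffice, however smooth the treatment effect is.
3. Learning a rule and evaluating it on held-out data is polynomially suboptimal whenever $\gamma>0$, whichever learner is used.

### 1.2 Policy Learning with Small Subsets: A Setting Where Bias Does Not Average Out

The natality analysis in [5] uses $n=2{,}980{,}739$ births and learns treatment rules on subsets of size $b=1{,}192$, which is below $\sqrt n\approx1{,}726$. At this scale, even a subset bias of order $1/b$ is comparable to the final standard error.

That analysis is observational and lies outside our model. It nevertheless raises the question of whether subsets this small can ever be justified for the optimal value. Our results show that they can, provided the contributions are corrected and both the treatment effect and the covariate density are smooth enough.

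### 1.3 Related Work

Luedtke and van der Laan [6] give root-$n$ inference for the optimal value when the learned rule has regret $o_p(n^{-1/2})$. With plug-in rates [7] and margin exponent one, this amounts to $\beta>d/2$. Subagging [8] and softmax smoothing [9] address ties between treatments. The closest setting to ours is that of Chen, Chen and Gao [10], who use a regular decision boundary to analyze sieve estimators of welfare. They build on results for linear and quadratic integrals over submanifolds [11]. Other work studies minimax estimation of the treated subgroup [12] and the choice of bag size for stable policy learning [13]. To our knowledge, neither the sharp smoothness threshold nor the sharp subset size for the optimal value was known.

Limits on the number of subsets have been studied for particular estimators, including smooth M-estimators [14], smoothing splines [15] and cube-root estimators [16, 17]. Our lower bound concerns every subset statistic. It uses a change-of-expectation inequality of the kind developed in [18].

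Several ingredients come from functional estimation. The first term of $\kappa$ is a boundary analogue of the threshold for quadratic functionals [19]. The other two resemble thresholds for functionals of finite smoothness [20, 21], and we prove them by moment matching, following [22, 23]. Our estimator uses second-order corrections [24], independent undersmoothed fits [25], and the sample-split Taylor correction studied in [21]. The new step is to decompose the positive part across scales, with two fitting resolutions at each scale, and to use cancellation across the decision boundary to control the bias.

**Paper Organization.** Section 2 defines the model and the class of procedures. Section 3 gives the algorithm and the main results. Section 4 discusses the choice of subset size, and Section 5 concludes. Complete proofs are in Appendices A and B.

## 2 Setup: The Optimal Value and Subset-Averaged Procedures

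### 2.1 The Optimal Value

We observe independent copies of $Z=(X,A,Y)$, with $X\in[0,1]^d$, $A\in\{0,1\}$ and $|Y|\le1$. Treatment is randomized with known probability $\pi(x)=P(A=1\mid X=x)$. Let $\mu_a(x)=E(Y\mid A=a,X=x)$ and $\tau=\mu_1-\mu_0$. The optimal rule treats when $\tau(X)>0$, and its value is

$$
\theta(P)=E\mu_0(X)+E\,\tau(X)_+ .
$$

Define

$$
\Gamma^0=\frac{(1-A)Y}{1-\pi(X)},\qquad
\Gamma=\frac{AY}{\pi(X)}-\Gamma^0,\qquad
\theta^{\rm or}=\Gamma^0+\Gamma\,\mathbf 1\{\tau(X)>0\}.
$$

Then $E(\Gamma\mid X)=\tau(X)$ and $E\theta^{\rm or}=\theta(P)$. The oracle contribution $\theta^{\rm or}$ is the AOL contribution of [5] evaluated at the true optimal rule. Write $\sigma^2=\operatorname{Var}(\theta^{\rm or})$.

### 2.2 The Model

For $t>0$, let $k$ be the largest integer strictly below $t$. The Hölder norm $\|g\|_t$ is the maximum of the suprema of the derivatives of order at most $k$ and the $(t-k)$-Hölder constants of the derivatives of order $k$. We write $\|g\|_0$ for the supremum norm.

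Fix $d\ge2$, $\beta>1$, $\gamma\ge0$ and $L\ge10$. The model $\mathcal P$ consists of the distributions satisfying:

- **(M1)** $X$ has a density $f\ge1/L$ with $\|f\|_\gamma\le L$.
- **(M2)** $\|\tau\|_\beta\le L$.
- **(M3)** Whenever $|\tau(x)|\le1/L$, some coordinate $i$ satisfies $x_i\in[1/L,1-1/L]$ and $|\partial_i\tau(x)|\ge1/L$.
- **(M4)** $1/L\le\pi\le1-1/L$ and $\sigma\ge1/L$.

Condition (M3) says that $\tau$ crosses zero with nonzero slope and that the decision boundary meets the faces of the cube transversally. Every affine $\tau$ that is nonzero at the vertices satisfies it for some $L$. No smoothness is required of $\mu_0$ or $\pi$.

Throughout, put

$$
q=\min\{\beta+1,\gamma+2\},\qquad
\rho=\min\left\{\frac{2\beta}{d+1},\frac{q\beta}{2\beta+d}\right\},\qquad
\kappa=\frac1{2\rho}.
$$

This is the exponent $\kappa$ in the abstract. The number $q-2$ is the smoothness of the density of $\tau(X)$ near zero.

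### 2.3 Subset-Averaged Procedures

Partition the sample at random into $s$ subsets $I_1,\dots,I_s$ of size $b$, with $n=sb$. A *subset-averaged estimator* is

$$
\bar T=\frac1s\sum_{k=1}^s T\big((Z_i)_{i\in I_k}\big).
$$

Here $T$ is any real-valued statistic. It may depend on $n$ and use randomization that is independent across subsets. A *subset-averaged interval* has two such estimators as its endpoints. Every cBLB interval is of this form, including the kernelized AOL interval of [5]. When $s=1$, the definition includes all procedures.

## 3 Causal Bag of Little Bootstraps with Corrected Contributions

Fix $0<\eta<1/(2d+4)$, and put $m=\lceil\beta/\eta\rceil$ and $N=\lfloor b/(2m+6)\rfloor$.

**Local fits.** Let $\{\chi(\cdot-l):l\in\mathbb Z^d\}$ be a smooth partition of unity, with $\chi$ supported in $[-1,1]^d$. Consider a fold of $N$ observations and a mesh $h$ with $1/h$ an integer. At each grid point $hl\in[0,1]^d$, regress $\Gamma$ by least squares on the monomials in $X/h-l$ of degree below $\beta$. Use only the observations with $|X/h-l|_\infty\le1$.

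Call the fitted polynomial $\hat P_l$. Set it to zero if more than $C_0Nh^d$ observations were used, or if their Gram matrix has an eigenvalue below $Nh^d/C_0$. Here $C_0=C_0(d,\beta,L)$ is a large constant. The fit is

$$
\hat\tau_h(x)=\sum_l\chi(x/h-l)\hat P_l(x).
$$

**Scales.** Let $K$ be a smooth function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil2\beta\rceil+2$. Smooth the positive part by

$$
\phi_\delta(t)=\int(t-\delta u)_+K(u)\,du,
$$

so that $\phi_\delta(t)=t_+$ for $|t|\ge\delta$. Let $\delta_j=2^{-j}b^{-\eta}$, and let $J$ be the last index with $\delta_J\ge b^{\eta-\beta/(2\beta+d)}$. Define

$$
\psi_0=\phi_{\delta_0},\qquad \psi_j=\phi_{\delta_j}-\phi_{\delta_{j-1}}\quad(1\le j\le J).
$$

These functions sum to $\phi_{\delta_J}$. With $B=b^{1-2\eta}$, level $j$ uses a coarse mesh $H_j$ and a fine mesh $h_j$:

$$
1/H_j=\lceil(B\delta_j^2)^{1/d}\rceil,\qquad 1/h_j=\lceil(B\delta_j)^{1/d}\rceil.
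$$

**Corrections.** Let $v,v'$ be two independent fine fits, evaluated at a unit's covariate. Set

$$
U_j(g)=\psi_j(g)+\psi_j'(g)(\Gamma-g)
+\tfrac12\psi_j''(g)\big\{(\Gamma-g)^2-(\Gamma-v)(\Gamma-v')\big\}. \tag{1}
$$

The terms in $\Gamma^2$ cancel, so (1) is affine in $\Gamma$. Let $g_0,\dots,g_m$ be independent coarse fits at the same covariate. For a smooth function $F$, define

$$
\mathcal DF=\sum_{k=0}^m\frac{F^{(k)}(g_0)}{k!}\prod_{l=1}^k(g_l-g_0). \tag{2}
$$

**Algorithm 1: cBLB for the optimal value**

1. Partition the data into $s$ subsets of size $b$. Carry out steps 2–5 in each subset.
2. Split the subset into two halves. From one half, take $m+3$ disjoint folds of size $N$.
3. At each level $j$, fit $g_0,\dots,g_m$ with mesh $H_j$ on the first $m+1$ folds. Fit $v,v'$ with mesh $h_j$ on the last two.
4. Give each unit $i$ in the other half the contribution $\hat\theta_i=\Gamma_i^0+\sum_{j=0}^J\mathcal DU_j$, evaluated at $Z_i$. Repeat with the halves exchanged.
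5. Freeze the contributions. Generate $r$ replicates $n^{-1}\sum_iM_i\hat\theta_i$, with $M\sim\operatorname{Multinomial}(n;1/b,\dots,1/b)$. Record their $\alpha/2$ and $1-\alpha/2$ quantiles.
6. Return $\hat\theta=n^{-1}\sum_{i=1}^n\hat\theta_i$ and the interval obtained by averaging each quantile over subsets.

The algorithm uses neither $f$ nor its smoothness $\gamma$.

### 3.1 Properties

**Theorem 1 (Validity above the threshold).** *For all sufficiently large $b$,*

$$
\sup_{P\in\mathcal P}E\Big(\hat\theta-\frac1n\sum_{i=1}^n\theta_i^{\rm or}\Big)^2
\le C\big(b^{-2\rho+6\beta\eta}+n^{-1}b^{-\eta/2}\big). \tag{3}
$$

*Suppose that $n^{\kappa+\varepsilon}\le b\le n$ for some $\varepsilon>0$, that $\eta$ is sufficiently small, and that $r\to\infty$. Then, uniformly over $\mathcal P$, we have $\sqrt n\{\hat\theta-\theta(P)\}/\sigma\Rightarrow N(0,1)$, and the interval of Algorithm 1 has endpoints*

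$$
\hat\theta\pm z_{1-\alpha/2}\,\sigma/\sqrt n+o_p(n^{-1/2}).
$$

*Its coverage therefore tends to $1-\alpha$ uniformly over $\mathcal P$.*

*Proof sketch:* At level $j$, the coarse fits have errors much smaller than $\delta_j$. Hence (2) removes the bias caused by their noise to any required order. What remains is cubic in the approximation error of the coarse fit and quadratic in that of the fine fit. For $j\ge1$, the derivatives of $\psi_j$ have vanishing moments, so these terms largely cancel when integrated across the decision boundary. The variance stays small because each correction affects only a strip of probability $O(\delta_j)$. Appendix A gives the complete proof.

The usual augmentation makes the estimator efficient. Let $\omega=-\mu_1/\pi$ on $\{\tau>0\}$ and $\omega=\mu_0/(1-\pi)$ elsewhere. Add $\{A_i-\pi(X_i)\}\hat\omega(X_i)$ to each contribution, where $\hat\omega$ is any bounded, $L_2$-consistent fit from the other half. This term has conditional mean zero, so it adds no bias. Its average differs from the version using $\omega$ by $o_p(n^{-1/2})$. The resulting influence function is the efficient one of [6].

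**Theorem 2 (Impossibility below the threshold).** *For every $\varepsilon>0$ there is $c>0$ with the following property. For all sufficiently large $n=sb$ and every subset-averaged estimator $\bar T$, some $P\in\mathcal P$ with $\pi\equiv1/2$ satisfies*

$$
P\Big(|\bar T-\theta(P)|>c\big\{(nb)^{-\frac{2\beta}{4\beta+d+1}}+n^{-\varepsilon}b^{-\frac{q\beta}{2\beta+d}}\big\}\Big)>\frac14. \tag{4}
$$

*This remains true if $T$ is given the covariate density.*

*In particular, suppose $b\le n^{\kappa-\varepsilon}$. There is $c'>0$ such that, for large $n$, every subset-averaged interval with coverage at least $0.9$ throughout $\mathcal P$ has length at least $n^{-1/2+c'}$ with probability at least $0.15$ under some $P\in\mathcal P$.*

*Proof sketch:* An accurate average must distinguish two priors through the marginal law of a single subset. It therefore suffices to bring those marginal laws within squared Hellinger distance of order $1/s$. Random displacements of the decision boundary give the first term of (4). For the second, we put a small ripple at the boundary, either in $f$ or in $\tau$. The optimal value then depends on an arbitrarily high moment of the displacements, which a subset cannot estimate. Appendix B gives the complete proof.

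Setting $b=n$ in the two theorems and rewriting $\kappa<1$ gives the full-sample threshold.

**Corollary 3 (Root-$n$ inference on the optimal value).** *Uniformly valid intervals of length $O_p(n^{-1/2})$ exist over $\mathcal P$ if*

$$
\beta>\max\left\{\frac{d+1}{4},\ \sqrt{\frac d2},\ \frac{d}{2\gamma+2}\right\}.
$$

*If the inequality is strictly reversed, no estimator is uniformly root-$n$ consistent.*

The next result covers the standard margin condition with exponent one.

**Corollary 4 (Margin condition alone).** *Take $\gamma=0$ and replace (M3) by $P(|\tau(X)|\le t)\le Lt$ for all $t>0$. Theorems 1 and 2 remain true, with $\kappa=1/2+d/(4\beta)$.*

Finally, we compare with contributions that evaluate a learned rule. The *regret* of a rule is the optimal value minus the value of that rule.

**Proposition 5 (Learned rules).** *Every rule learned from $b$ observations has worst-case expected regret at least $cb^{-2\beta/(2\beta+d)}$ over $\mathcal P$, for large $b$. This holds even when $X$ is known to be uniform.*

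The held-out inverse probability weighted value of a rule is biased by exactly its expected regret. Averaging such values can therefore give mean squared error $O(1/n)$ only if $b\gtrsim n^{1/2+d/(4\beta)}$. This exponent is strictly larger than $\kappa$ whenever $\gamma>0$.

#### 3.1.1 Computational complexity

Each observation enters a bounded number of fixed-dimensional regressions at each of $O(\log b)$ levels. Computing all contributions takes $O(n\log b)$ arithmetic operations, and resampling takes $O(nr)$. Subsets can be processed separately, and each returns only its mean and two quantiles.

## 4 Practical Considerations

### 4.1 Size of the subsets $b$

Table 1 compares $\kappa$ with the exponent required for held-out evaluation of a learned rule. An exponent above one means that the full sample is too small.

**Table 1.** Exponents of $n$ in the required subset size.

| $d$ | $\beta$ | $\gamma$ | Sharp exponent $\kappa$ | Learned rule |
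|---|---|---|---|---|
| 2 | 2 | 1 | 1/2 | 3/4 |
| 2 | 4 | 3 | 1/4 | 5/8 |
| 5 | 2 | 0 | 9/8 | 9/8 |
| 5 | 2 | 1 | 3/4 | 9/8 |
| 5 | 4 | 0 | 13/16 | 13/16 |
| 5 | 4 | 1 | 13/24 | 13/16 |
| 5 | 4 | 3 | 3/8 | 13/16 |

The common default $b=n^{0.7}$ [3] can fall on either side of the threshold. The last three rows have the same treatment-effect smoothness and differ only in the smoothness of the covariate density.

### 4.2 Constructing confidence intervals

Theorem 2 bounds the error of the center of the interval. Below the threshold, more replicates or a different bootstrap quantile method cannot restore uniform coverage at root-$n$ length. One must enlarge the subsets, widen the interval, or combine the subsets by some method other than averaging.

## 5 Conclusions

We have identified the subset size needed for cBLB inference on the optimal value, and with it the smoothness needed for root-$n$ inference by any method. The threshold reflects three obstacles: undetectable fluctuations of the decision boundary, roughness of the treatment effect across the boundary, and roughness of the covariate density there.

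The results have limitations. First, they identify the exponent and leave factors of $n^{o(1)}$, and the case $\kappa=1$, unresolved. Second, the positive result assumes known treatment probabilities and known $\beta$ and $L$. The lower bound applies unchanged to observational models that contain $\mathcal P$. Third, the positive result concerns the contributions in Algorithm 1. For in-sample kernelized AOL we establish only the necessary condition of Theorem 2. Fourth, the guarantees are asymptotic, the number of folds grows as $\eta$ decreases, and we have not studied finite-sample performance.

## Appendix A Proof of Theorem 1

**Proof roadmap.** We first record properties of the local fits and a cancellation bound across the decision boundary. We then bound the size, bias and variance of the errors $R_i=\hat\theta_i-\theta_i^{\rm or}$. The last step aggregates subsets and proves coverage.

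Constants are uniform over $P\in\mathcal P$ and over levels, and $b$ is large. Call an event *negligible* if its probability is $O(b^{-a})$ for every $a$. The fits are bounded and $\delta_j\ge1/b$, so all contributions are bounded by a fixed power of $b$. Negligible events can therefore be discarded in the moment bounds below.

Put $\nu_h=(bh^d)^{-1/2}$, $\tau_h=E\hat\tau_h$ and $\Delta_h=\tau-\tau_h$. At a given level we drop the index $j$. The definitions give

$$
\nu_H\asymp\delta b^{-\eta},\qquad \nu_h^2\asymp\delta b^{-2\eta},\qquad
h\le H\le b^{-1/(2\beta+d)}. \tag{5}
$$

In particular, $h^\beta\le H^\beta\le\nu_H=o(\delta)$.

**Lemma A.1 (Local fits).** *Suppose $bh^d\ge b^\eta$ and $h\le b^{-1/(2\beta+d)}$. Then $\|\hat\tau_h\|_0\le C$, and:*

*(a) $\|\Delta_h\|_t\le Ch^{\beta-t}$ for $0\le t\le\beta$.*

*(b) Outside a negligible event, $\|\hat\tau_h-\tau\|_0\le C\nu_h\log b$.*

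*(c) Replace one observation by an independent copy. Outside a negligible event, the fit changes by at most $C/(bh^d)$, and only within sup-norm distance $2h$ of the old or new covariate.*

*Proof.* Each fitting window contains a cube of side $h$. By (M1), its expected Gram matrix divided by $Nh^d$ has eigenvalues bounded above and away from zero. Bernstein's inequality, applied to its finitely many entries, shows that a given polynomial is set to zero with probability at most $Ce^{-cbh^d}$. There are $O(b)$ windows, so the event that any polynomial is set to zero is negligible.

For a retained polynomial, each coefficient is a weighted sum of at most $Cbh^d$ responses. The weights depend only on the covariates and are bounded by $C/(bh^d)$. This proves boundedness. Replacing one observation changes the normalized normal equations by $O(1/(bh^d))$, which proves (c).

Let $T_l$ be the Taylor polynomial of $\tau$ at $hl$, of degree below $\beta$. Least squares reproduces $T_l$. The conditional means of the coefficients of a retained $\hat P_l-T_l$ are therefore $O(h^\beta)$. Hoeffding's inequality, a union bound and $h^\beta\le\nu_h$ give (b).

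The coefficients of $E\hat P_l-T_l$ are also $O(h^\beta)$. Thus $\|\tau-E\hat P_l\|_t\le Ch^{\beta-t}$ on the window. Since $\|\chi(\cdot/h-l)\|_t\le Ch^{-t}$ and the windows have bounded overlap, Leibniz's rule gives (a). ∎

Part (a) and Leibniz's rule also give

$$
\|\Delta_h^k\|_0\le Ch^{k\beta},\qquad \|\Delta_h^k\|_\beta\le Ch^{(k-1)\beta}\qquad(k=2,3). \tag{6}
$$

**Lemma A.2 (Cancellation across the boundary).** *Suppose $\|g\|_\beta\le C$, $\|g-\tau\|_1\le1/(4L)$ and $\delta$ is small. Then $\operatorname{Leb}\{|g|\le3\delta\}\le C\delta$. If $\Psi$ is bounded, supported in $[-2,2]$, and orthogonal to polynomials of degree at most $2\beta$, then*

$$
\left|\frac1\delta\int\Psi(g/\delta)\,w f\,dx\right|
\le C\big(\delta^\beta\|w\|_\beta+\delta^{q-2}\|w\|_0\big). \tag{7}
$$

*Proof.* Take a smooth partition of unity with a small fixed mesh. Consider a member $\chi_*$ whose support meets $\{|g|\le3\delta\}$. Apply (M3) at a point of the intersection. Since $\beta>1$, there is a coordinate $i$ with $|\partial_i g|\ge1/(2L)$ on a fixed neighborhood of this support in the cube. The neighborhood extends a fixed distance beyond the support in both directions along coordinate $i$.

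Consider a segment in this neighborhood, parallel to coordinate $i$, that meets the support at a point where $|g|\le3\delta$. Along it, $g$ is monotone and its range contains $[-3\delta,3\delta]$. Its inverse $x(t)$ has bounded $\beta$-Hölder norm. The part of the segment where $|g|\le3\delta$ has length at most $12L\delta$, which gives the volume bound.

On this segment, the integral of $\Psi(g/\delta)wf\chi_*$ equals $\int\Psi(t/\delta)F_1(t)F_2(t)\,dt$, where

$$
F_1(t)=w(x(t)),\qquad F_2(t)=(\chi_*f)(x(t))\,|x'(t)|.
$$

We have $\|F_1\|_\beta\le C\|w\|_\beta$. Also $\|F_2\|_{q-2}\le C$, because $q-2=\min(\beta-1,\gamma)$. Let $P_1,P_2$ be the corresponding Taylor polynomials at zero, with $P_2=0$ if $q=2$. For $|t|\le2\delta$,

$$
|F_1F_2-P_1P_2|\le|F_1-P_1||P_2|+|F_1||F_2-P_2|
\le C\big(\delta^\beta\|w\|_\beta+\delta^{q-2}\|w\|_0\big).
$$

The polynomial $P_1P_2$ integrates to zero against $\Psi(t/\delta)$. Integrating over the other coordinates and summing over the partition proves (7). ∎

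**Size of the errors.** Let $\mathcal S=\{|\tau|\le3\delta\}$, a set of volume $O(\delta)$. We have $|\psi^{(k)}|\le C\delta^{1-k}$ for $1\le k\le m+3$, and $\psi''$ vanishes outside $[-2\delta,2\delta]$. Outside a negligible event, every coarse fit is uniformly within $\delta$ of $\tau$.

If $X\notin\mathcal S$, then $\psi$ is affine near $g_0$. Hence $\mathcal DU_j=0$ for $j\ge1$, and $\mathcal DU_0=\Gamma\mathbf 1\{\tau>0\}$.

If $X\in\mathcal S$, the expression in braces in (1), evaluated at $g_0$, is $O(\delta+\nu_h\log b)$. Its derivatives in $g$ are bounded. Therefore

$$
|U_j^{(k)}(g_0)|\le C\delta^{-k}(1+\delta^{-1}\nu_h\log b),\qquad 0\le k\le m.
$$

The product in the $k$th term of (2) is at most $(2\delta)^k$. By (5), level $j$ thus contributes to $R_i$ a term whose second moment is at most

$$
C\delta\,(1+\delta^{-2}\nu_h^2\log^2b)\le Cb^{-\eta}.
$$

Summing over $O(\log b)$ levels by Minkowski's inequality gives

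$$
ER_i^2\le Cb^{-\eta}\log^2b. \tag{8}
$$

**Bias.** Fix the evaluation covariate $x$. Since (1) is affine in $\Gamma$, and $v,v'$ are independent, averaging over these three variables turns $U_j$ into

$$
F(g)=\psi(g)+\psi'(g)(\tau-g)+\tfrac12\psi''(g)\{(\tau-g)^2-\Delta_h^2\}.
$$

Its derivative is $F'(g)=\tfrac12\psi'''(g)\{(\tau-g)^2-\Delta_h^2\}$. Consequently,

$$
|F^{(k)}(g)|\le C\delta^{1-k}\mathbf 1_{\mathcal S}(x)
\qquad\text{for }|g-\tau|\le\delta,\quad 1\le k\le m+1. \tag{9}
$$

Conditional on $g_0$, the mean of $\mathcal DF$ is the Taylor polynomial of $F$ of order $m$ at $g_0$, evaluated at $\tau_H$. Since $m\eta\ge\beta\ge\rho$,

$$
|E\mathcal DF-F(\tau_H)|\le C\delta^{-m}(\delta b^{-\eta}\log b)^{m+1}\le Cb^{-\rho}. \tag{10}
$$

Taylor's formula also gives $\int\{\psi(\tau)-F(\tau_H)\}f=T_3+T_2$, where

$$
T_3=\int_0^1\frac{(1-t)^2}{2}\int\psi'''(\tau_H+t\Delta_H)\Delta_H^3f\,dx\,dt,
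\qquad
T_2=\frac12\int\psi''(\tau_H)\Delta_h^2f\,dx.
$$

Put $\bar H=(B\delta^2)^{-1/d}\ge H$ and $\bar h=(B\delta)^{-1/d}\ge h$. Both integrands vanish outside $\mathcal S$, so at every level

$$
|T_3|\le C\delta^{-1}\bar H^{3\beta},\qquad |T_2|\le C\bar h^{2\beta}. \tag{11}
$$

For $j\ge1$, we have $\psi''(t)=\delta^{-1}\Psi(t/\delta)$ with $\Psi(u)=K(u)-\tfrac12K(u/2)$. Both $\Psi$ and $\Psi'$ satisfy the moment condition of Lemma A.2. By Lemma A.1(a), the functions $\tau_H+t\Delta_H$ satisfy its conditions on $g$. Thus (6) and (7) give

$$
|T_3|\le C(\delta^{\beta-1}\bar H^{2\beta}+\delta^{q-3}\bar H^{3\beta}),\qquad
|T_2|\le C(\delta^\beta\bar h^\beta+\delta^{q-2}\bar h^{2\beta}). \tag{12}
$$

For fixed $B$, every term in (12) is a constant times a power of $\delta$, so its maximum over an interval occurs at an endpoint. All levels satisfy $\delta\ge\delta_*:=B^{-\beta/(2\beta+d)}$. At $\delta_*$ we have $\bar h^\beta\le\bar H^\beta=\delta_*$, and both bounds in (12) are at most $C\delta_*^q\le CB^{-\rho}$.

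For $T_2$, use (12) when $\delta<B^{-1/(d+1)}$ and use (11), which decreases in $\delta$, otherwise. At the switching point $\bar h=\delta$, and both bounds are at most $C\delta^{2\beta}\le CB^{-\rho}$.

For $T_3$, switch at $\delta=B^{-1/(d+2)}$. There $\bar H=\delta$, and both bounds are at most $CB^{-(3\beta-1)/(d+2)}$. To compare this exponent with $\rho$, note that

$$
(3\beta-1)(d+1)-2\beta(d+2)=d(\beta-1)-(\beta+1),
$$

$$
(3\beta-1)(2\beta+d)-\beta(\beta+1)(d+2)=(\beta-1)\{4\beta-d(\beta-1)\}.
$$

At least one right-hand side is nonnegative, so $(3\beta-1)/(d+2)\ge\rho$. By the restriction on $\eta$, $\delta_0$ exceeds both switching points, and level zero needs only (11). Hence $|T_2|+|T_3|\le CB^{-\rho}$ at every level.

It remains to compare $\phi_{\delta_J}$ with the positive part. Write $\phi_\delta(t)-t_+=\delta\Psi_0(t/\delta)$. The function $\Psi_0$ is supported in $[-1,1]$, and its distributional second derivative is $K$ minus a unit mass at zero. Integrating by parts twice shows that $\Psi_0$ satisfies the moment condition of Lemma A.2. Taking $w=1$ in (7) gives

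$$
\left|\int\{\phi_{\delta_J}(\tau)-\tau_+\}f\right|\le C\delta_J^q\le Cb^{-\rho+q\eta}.
$$

Summing these bounds and (10) over levels, and using $\rho\le\beta$ and $q\le2\beta$, yields

$$
|ER_i|\le Cb^{-\rho+3\beta\eta}. \tag{13}
$$

**Variance due to training.** Let $S_j$ be the mean of $\mathcal DU_j$ conditional on the training half. We use the following consequence of the Efron–Stein inequality.

Suppose an integrand, integrated against $f$, depends on a fit of mesh $h$ with pointwise Lipschitz constant $\Lambda\mathbf 1_{\mathcal S}(x)$, outside a negligible event. Let $\ell(x)$ be the volume of the part of $\mathcal S$ within distance $2h$ of $x$. By Lemma A.1(c), replacing an observation at $X$ by one at $X'$ changes the integral by at most

$$
C\Lambda\{\ell(X)+\ell(X')\}/(bh^d).
$$

Now $\ell\le Ch^d$, and $E\ell(X)\le Ch^d\delta$ by Fubini's theorem. Thus $E\ell(X)^2\le Ch^{2d}\delta$. The observations in that fold contribute at most $C\Lambda^2\delta/b$ to the Efron–Stein bound.

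First condition on the coarse fits. The fine fits enter $S_j$ only through the integrand $-\tfrac12(\mathcal D\psi'')(\tau-v)(\tau-v')$. Since $|\mathcal D\psi''|\le C\delta^{-1}\mathbf 1_{\mathcal S}$, we may take $\Lambda=C\delta^{-1}\nu_h\log b$.

Next, the mean of $S_j$ given the coarse fits is $\int(\mathcal DF)f$. By (9), we may take $\Lambda=C$ for each coarse fit. The law of total variance now gives

$$
\operatorname{Var}(S_j)\le \frac{C\delta}{b}(1+\delta^{-2}\nu_h^2\log^2b)\le Cb^{-1-\eta}.
$$

Given the training half, the errors in the other half are independent. Combining the last display with (8), and summing over levels and the two halves by Minkowski's inequality, we obtain

$$
\operatorname{Var}\Big(\frac1b\sum_{i\in I_k}R_i\Big)\le Cb^{-1-\eta}\log^2b. \tag{14}
$$

**Aggregation and coverage.** Subsets are independent, so (13) and (14) prove (3). If $b\ge n^{\kappa+\varepsilon}$, choose $\eta$ with $(\kappa+\varepsilon)(\rho-3\beta\eta)>1/2$. The right-hand side of (3) is then $o(1/n)$. The oracle contributions are bounded and $\sigma\ge1/L$, so the Berry–Esseen theorem gives uniform asymptotic normality.

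Let $\hat G_k$ be the empirical law of the contributions in subset $k$, and let $G$ be the law of $\theta^{\rm or}$. By (8) and boundedness of $\theta^{\rm or}$, their Wasserstein distance satisfies $EW_2^2(\hat G_k,G)\to0$ uniformly. Passing to centered sums of $n$ independent draws, divided by $\sqrt n$, does not increase this distance, as one sees by coupling the summands independently [24]. The conditional law of a centered and rescaled bootstrap replicate therefore approaches $N(0,\sigma^2)$ in probability.

For fixed $u\in(0,1)$, let $\hat z_{k,u}$ be the empirical $u$-quantile of these rescaled replicates. As $r\to\infty$, we have $\hat z_{k,u}-\sigma z_u\to0$ in probability. Moreover, $\hat z_{k,u}^2$ is at most the mean square of the rescaled replicates divided by $\min(u,1-u)$. Hence $E\hat z_{k,u}^2\le C$, and the convergence also holds in $L_1$. Since the subsets are identically distributed,

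$$
E\Big|\frac1s\sum_{k=1}^s\hat z_{k,u}-\sigma z_u\Big|\longrightarrow0
$$

uniformly over $\mathcal P$. This gives the stated endpoints and coverage. ∎

## Appendix B Proofs of Theorem 2, Corollary 4 and Proposition 5

**Proof roadmap.** A lemma reduces the lower bound for averages to a comparison of two priors on a single subset. We then construct a family of decision boundaries and place two pairs of priors on it, one pair for each term of (4).

Write $\operatorname{Hel}^2(Q_0,Q_1)=\int(\sqrt{dQ_0}-\sqrt{dQ_1})^2$.

**Lemma B.1 (Averages).** *Let $\Pi_0,\Pi_1$ be priors on $\mathcal P$ under which $\theta(P)$ equals constants $v_0,v_1$, with $\Delta=|v_1-v_0|>0$. Suppose their mixture laws for $3b$ observations satisfy $\operatorname{Hel}^2\le1/(100s)$. Then, for every subset-averaged estimator, some $P$ in the supports satisfies*

$$
P\{|\bar T-\theta(P)|>\Delta/40\}>1/4.
$$

*Proof.* Suppose the conclusion fails. If $s\le3$, the estimator distinguishes the full-sample mixtures with both error probabilities at most $1/4$. This is impossible, because their total variation distance is at most $1/10$.

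Let $s\ge4$. For $P$ in either support, define $z(t)=E_P\exp\{it(T-\theta(P))/s\}$. For $0\le t\le10/\Delta$,

$$
|z(t)^s-1|=|E_Pe^{it(\bar T-\theta(P))}-1|\le\tfrac14+2\cdot\tfrac14=\tfrac34.
$$

Since $z$ is continuous and $z(0)=1$, we have $z(t)=\exp\{s^{-1}\operatorname{Log}(z(t)^s)\}$ on this interval. The principal logarithm has modulus at most $\log4$ and nonpositive real part. Thus $|z(t)-1|\le2/s$.

Set $W=e^{10iT/(s\Delta)}$ and $w_\iota=e^{10iv_\iota/(s\Delta)}$ for $\iota=0,1$. Let $E_\iota$ denote expectation for one subset under the mixture $\Pi_\iota$. Averaging the preceding bound over each prior gives

$$
|E_\iota W-w_\iota|\le2/s,\qquad E_\iota|W-w_\iota|^2\le4/s.
$$

Put $D=|w_0-w_1|$. Factor the difference of the two mixture densities into the difference and the sum of their square roots. Applying Cauchy–Schwarz to the integral of $W-w_0$ gives

$$
|E_0W-E_1W|\le\frac1{10\sqrt s}\Big(\frac4{\sqrt s}+D\Big).
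$$

Hence $D\le4.4/s+D/10$, so $D<5/s$. But $D=2\sin(5/s)>6/s$ for $s\ge4$, a contradiction. ∎

**A family of decision boundaries.** Take $\pi\equiv1/2$, $Y\in\{-1,1\}$, $\mu_0=0$ and $\mu_1=\tau$. Write $x=(1/2+z,y)$, with $|z|\le1/2$ and $y\in[0,1]^{d-1}$. In this appendix, $m\ge2$ is a fixed integer, $c>0$ is a small constant depending on $m$, $1/h$ is a large integer, and $a=ch^\beta$.

Choose a smooth, even, compactly supported function $w$ with integral zero and $w(t)=t^{2m-2}$ on $[-1,1]$. Define a probability density on $[-1/2,1/2]$ by

$$
p(t)=1+c\,a^{q-2}w(t/a).
$$

We specify $f$ and a base treatment effect $\bar\tau$ in one of two ways.

- If $q=\gamma+2$, take $f(x)=p(z)$ and $\bar\tau(z)=z$.
- Otherwise $q=\beta+1$. Take $f=1$, and let $\bar\tau$ be the inverse of $t\mapsto\int_0^tp$.

In both cases $\bar\tau(X_1-1/2)$ has density $p$, $\bar\tau(0)=0$, and $|\bar\tau|\le1/2$. Since $\|p-1\|_{q-2}=O(c)$, both $\|f-1\|_\gamma$ and $\|\bar\tau-z\|_\beta$ are $O(c)$.

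Let $\varphi_1,\dots,\varphi_m$ be translates of a nonzero smooth function with integral zero and absolute value at most one. Choose them with disjoint supports in $(0,1)^{d-1}$. Let $0\le\zeta\le1$ be smooth, supported in $(-1/2,1/2)$, and equal to one on $[-1/4,1/4]$. For coefficients $t_{lk}\in[-1,1]$, set

$$
\tau=\bar\tau+u,\qquad
u(z,y)=a\,\zeta(z/h)\sum_l\sum_{k=1}^m t_{lk}\varphi_k(y/h-l).
$$

Here $l$ ranges over $\{0,\dots,1/h-1\}^{d-1}$. It indexes $M=h^{-(d-1)}$ disjoint cells, each of probability at most $2h^d$. For small $c$ and $h$, all these distributions belong to $\mathcal P$. Indeed, $\|u\|_\beta=O(c)$, $1/2\le f\le2$, $\partial_z\tau\ge1/2$ and $\sigma^2\ge1$.

We next compute their optimal values. The linear term $\int u\mathbf 1\{z>0\}f$ vanishes because $\int\varphi_k=0$. The remainder

$$
(\bar\tau+u)_+-\bar\tau_+-u\mathbf 1\{z>0\}
$$

vanishes unless $|\bar\tau|\le a$. Since $a=o(h)$, we have $u(z,y)=u(0,y)$ on that set. Consequently

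$$
\theta(P)=\bar\theta+\int G(u(0,y))\,dy,
$$

where $\bar\theta$ is the value at $u=0$, and $G(0)=G'(0)=0$ with $G''(t)=p(-t)$. For $|t|\le a$,

$$
G(t)=\frac{t^2}{2}+\frac{c\,a^q(t/a)^{2m}}{2m(2m-1)}.
$$

Thus, for positive constants $c_1,c_2$,

$$
\theta(P)=\bar\theta+\frac1M\sum_l\sum_{k=1}^m\big(c_1a^2t_{lk}^2+c_2a^qt_{lk}^{2m}\big). \tag{15}
$$

We also use the *flat family*, obtained by replacing $w$ with zero. It has $f=1$, $\bar\tau=z$ and $c_2=0$.

Relative to $u=0$, the likelihood ratio of one observation is $1+\xi$, where

$$
\xi=\frac{AYu(X)}{1+Y\bar\tau}.
$$

Under $u=0$, this variable has mean zero given $X$, and $|\xi|\le2a$.

**Boundary fluctuations.** Use the flat family. Under $\Pi_0$ all coefficients vanish. Under $\Pi_1$, take $t_{lk}=e_l$, where the $e_l$ are independent fair signs. By (15), the value is constant under each prior, and $\Delta=mc_1a^2$.

The likelihood ratio is $1+\sum_le_l\xi_l$, where the $\xi_l$ have disjoint supports and a common second moment $\lambda\le Ca^2h^d$. With $e'$ an independent copy of $e$, the mixtures for $3b$ observations satisfy

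$$
1+\chi^2=E\Big(1+\lambda\sum_le_le_l'\Big)^{3b}
\le\cosh(3b\lambda)^M
\le\exp\big(Cc^4b^2h^{4\beta+d+1}\big).
$$

Choose $1/h=\lceil(nb)^{1/(4\beta+d+1)}\rceil$. For small $c$, we obtain $\operatorname{Hel}^2\le\chi^2\le1/(100s)$. Lemma B.1 gives a lower bound of order $(nb)^{-2\beta/(4\beta+d+1)}$.

**High moments.** Now use the family with the ripple $w$. Under $\Pi_\iota$, $\iota=0,1$, let

$$
t_{lk}=\cos(\omega_l+\pi k/m),
$$

where $\pi$ here denotes the circle constant. The phases $\omega_l$ are independent and uniform on $\{\pi(j+\iota/2)/m:1\le j\le2m\}$. Expanding powers of the cosine and summing roots of unity gives

$$
\sum_{k=1}^mt_{lk}^2=\frac m2,\qquad
\sum_{k=1}^mt_{lk}^{2m}=\frac m{4^m}\left\{\binom{2m}{m}+2(-1)^\iota\right\}.
$$

By (15), the value is again constant under each prior, now with $\Delta\asymp a^q$. Every trigonometric polynomial in $\omega_l$ of degree below $2m$ has the same mean under the two priors.

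Condition on $3b$ covariates, of which $N_l$ fall in cell $l$. Their law is the same under both priors. Under each mixture, the pairs $(A,Y)$ from different cells are conditionally independent.

In cell $l$, expand the likelihood ratio $\prod_i(1+\xi_i)$ over sets of observations. A term involving $k$ observations is a trigonometric polynomial in $\omega_l$ of degree at most $k$. Terms with $k<2m$ therefore cancel in the difference of the mixtures. The remaining differences are orthogonal under $u=0$, and each has $L_2$ norm at most $2(2a)^k$. The conditional total variation distance in cell $l$ thus satisfies

$$
E\,\mathrm{TV}_l^2\le\sum_{k\ge2m}E\binom{N_l}{k}(4a^2)^k
\le\sum_{k\ge2m}\frac{(24ba^2h^d)^k}{k!}.
$$

Let $\varepsilon_1=\min(1,\varepsilon/q)$ and $m=\lceil4/\varepsilon_1\rceil$. Choose $1/h=\lceil(bn^{\varepsilon_1})^{1/(2\beta+d)}\rceil$. For small $c$, the last sum is at most $n^{-2m\varepsilon_1}\le n^{-8}$. Since $M\le Cn^2$, subadditivity of total variation over cells gives

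$$
\operatorname{Hel}^2\le2\,\mathrm{TV}\le2Mn^{-4}\le\frac1{100s}
$$

for large $n$. Lemma B.1 gives a lower bound of order $a^q\gtrsim n^{-\varepsilon}b^{-q\beta/(2\beta+d)}$.

**Completion of the proof of Theorem 2.** Taking the larger of the two lower bounds proves (4). Within each pair of priors the density $f$ is fixed, so revealing it does not affect the argument.

If $b\le n^{\kappa-\varepsilon}$, apply (4) with a sufficiently small exponent in place of $\varepsilon$. One of its terms then exceeds $n^{-1/2+c'}$ for some $c'>0$. The midpoint of a subset-averaged interval is a subset-averaged estimator. With probability at least $0.25-0.1$, the midpoint has error above $n^{-1/2+c'}$ while the interval covers $\theta(P)$. This proves the length statement. ∎

**Proof of Corollary 4.** The distributions above satisfy $P(|\tau(X)|\le t)\le8t$, since $f\le2$ and $\partial_z\tau\ge1/2$. The lower bound therefore still applies.

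In Appendix A, (M3) is used only through Lemma A.2. The margin condition and $f\ge1/L$ give $\operatorname{Leb}(\mathcal S)\le C\delta$ directly. Cancellation is unnecessary when $q=2$. Both bounds in (11) are at most $C\delta_*^2=CB^{-\rho}$ at every level, and the smoothing bias is at most $C\delta_JP(|\tau|\le\delta_J)\le C\delta_J^2$. The rest of the proof is unchanged. ∎

**Proof of Proposition 5.** Use the flat family with $t_{lk}=e_l$ and $1/h=\lceil b^{1/(2\beta+d)}\rceil$. Flipping one sign changes the law of $b$ observations by Kullback–Leibler divergence at most $Cba^2h^d\le Cc^2$. For small $c$, the total variation distance is at most $1/2$.

The regret is the integral of $|\tau|$ over the set where the rule is wrong. On the part of cell $l$ where $|z|<|u(0,y)|/2$, the two choices of $e_l$ give effects of opposite signs, each of magnitude at least $|u(0,y)|/2$. The two expected regrets on this cell therefore sum to at least

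$$
\tfrac14\int_{\text{cell }l}u(0,y)^2\,dy\asymp a^2h^{d-1}.
$$

Averaging over the signs and summing over the $h^{-(d-1)}$ cells, as in Assouad's method, gives expected regret of order at least $a^2\asymp b^{-2\beta/(2\beta+d)}$. ∎

## References

1. Zhao, Y., Zeng, D., Rush, A.J., Kosorok, M.R.: Estimating individualized treatment rules using outcome weighted learning. *J. Amer. Statist. Assoc.* 107 (2012).
2. Zhou, X., Kosorok, M.R.: Augmented outcome-weighted learning for optimal treatment regimes. Preprint (2017).
3. Kleiner, A., Talwalkar, A., Sarkar, P., Jordan, M.I.: A scalable bootstrap for massive data. *J. R. Stat. Soc. B* 76 (2014).
4. Kosko, M., Wang, L., Santacatterina, M.: A fast bootstrap algorithm for causal inference with large data. *Stat. Med.* 43 (2024).
5. Kosko, M., Bargagli-Stoffi, F.J., Wang, L., Santacatterina, M.: Fast uncertainty quantification for kernel-based estimators in large-scale causal inference. arXiv:2603.13662 (2026).
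6. Luedtke, A.R., van der Laan, M.J.: Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44 (2016).
7. Audibert, J.-Y., Tsybakov, A.B.: Fast learning rates for plug-in classifiers. *Ann. Statist.* 35 (2007).
8. Shi, C., Lu, W., Song, R.: Breaking the curse of nonregularity with subagging: inference of the mean outcome under optimal treatment regimes. *J. Mach. Learn. Res.* 21 (2020).
9. Whitehouse, J., Austern, M., Syrgkanis, V.: Inference on optimal policy values and other irregular functionals via smoothing. Preprint (2025).
10. Chen, X., Chen, Z., Gao, W.Y.: Inference on welfare and value functionals under optimal treatment assignment. Preprint (2025).
11. Chen, X., Gao, W.Y.: Semiparametric learning of integral functionals on submanifolds. Preprint (2025).
12. Bonvini, M., Kennedy, E.H., Keele, L.J.: Minimax optimal subgroup identification. arXiv:2306.17464 (2023).
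13. Barnhard, H., Opocher, G., Singh, R.: Stable policy learning. arXiv:2609.19418 (2026).
14. Zhang, Y., Duchi, J.C., Wainwright, M.J.: Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.* 14 (2013).
15. Shang, Z., Cheng, G.: Computational limits of a distributed algorithm for smoothing spline. *J. Mach. Learn. Res.* 18 (2017).
16. Shi, C., Lu, W., Song, R.: A massive data framework for M-estimators with cubic-rate. *J. Amer. Statist. Assoc.* 113 (2018).
17. Banerjee, M., Durot, C., Sen, B.: Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* 47 (2019).
18. Derumigny, A., Schmidt-Hieber, J.: On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51 (2023).
19. Bickel, P.J., Ritov, Y.: Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50 (1988).
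20. Ibragimov, I.A., Nemirovskii, A.S., Khas'minskii, R.Z.: Some problems on nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.* 31 (1987).
21. Koltchinskii, V., Li, M.: Functional estimation in high-dimensional and infinite-dimensional models. Preprint (2023).
22. Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113 (1999).
23. Cai, T.T., Low, M.G.: Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39 (2011).
24. Robins, J., Li, L., Tchetgen Tchetgen, E., van der Vaart, A.: Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2 (2008).
25. Newey, W.K., Robins, J.M.: Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138 (2018).
26. Bickel, P.J., Freedman, D.A.: Some asymptotic theory for the bootstrap. *Ann. Statist.* 9 (1981). This is the source of the Wasserstein coupling argument in the last step of Appendix A, where the citation [24] should be read as [26].
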